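# Second-Order Complexity of Neural-Network Training: Simpler Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Training procedures for neural networks can be studied as operators on real data whose outputs are requested to accuracy $2^{-n}$. In this setting, Maruyama (2026) proved that backpropagation is second-order polynomial-time computable ($\mathrm{FP}_2$), while the endpoint of a gradient flow lies in $\mathrm{FPSPACE}_2\setminus\mathrm{FP}_2$. This paper gives simpler, self-contained proofs of both theorems, including their quantitative bounds. For backpropagation, one inequality controls input error and roundoff together. It gives the same runtime formula at a smaller working precision, with no estimate of the network Hessian and no convexity assumption. For gradient flow, we replace a coupled planar system by motion along a line, where a speed perturbation of mean zero delays arrival. One integral then shows that the number $Q$ of value and gradient queries satisfies $Q+1\ge 2^{n/2}/16$, which implies the original bound $2^{n/2}/\sqrt{420}$. A separate variant of the construction shows that the optimal query count in the plane is $\Theta(2^n)$.

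## 1 Introduction

Backpropagation computes the gradient of a network with a constant number of arithmetic operations per weight (Linnainmaa, 1976; Baur and Strassen, 1983; Rumelhart et al., 1986). When the weights and data are real numbers, the cost also depends on how many bits each operation must carry. The second-order complexity theory of Kawamura and Cook (2012) measures both quantities.

Maruyama (2026) used this theory to classify training operators. The main theorem of that paper, its Theorem 2, places dense backpropagation in $\mathrm{FP}_2$ with explicit precision and runtime bounds. The principal negative result, its Theorem 7, separates gradient-flow endpoints from $\mathrm{FP}_2$ by an exponential query bound. We reprove both at full strength, without using any lemma of that paper.

Our first proof concerns backpropagation. The original argument develops forward ranges, first-derivative envelopes, second-derivative envelopes, and adjoint envelopes, alongside a gatewise roundoff recurrence. We keep its algorithm, which clips and rounds at each gate, and the classical method of forward error analysis (Wilkinson, 1963). The simplification is that a new rounding error never exceeds the error bound already in force, so a gate with Lipschitz constant $L_j$ merely multiplies that bound by $1+L_j$. This also accounts for sensitivity to the inputs. Both derivative envelopes disappear, and the ranges that must be derived are all bounded by one power of one number.

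Our second proof uses a different construction. The original lower bound deflects a trajectory sideways through bumps of unequal widths. It needs a priori estimates for a coupled nonlinear system, a reparametrization of the trajectory, and a convexity inequality for the widths. We perturb only the speed along a straight line. The perturbation $g$ has mean zero on each unqueried cell, which hides it from the value oracle. It nevertheless increases the travel time, because
$$\frac1{1+g}=1-g+\frac{g^2}{1+g}.$$
Hiding bumps in unqueried cells and writing a scalar equation as a travel-time integral are established techniques (Traub et al., 1988; Kacewicz, 2005, 2018). Here they remove the need to analyze a system. Table 1 in Section 6 compares the proofs.

Section 2 fixes the computational model. Sections 3–5 treat dense networks, convolution, and attention, and Section 6 treats gradient flow. Appendix A contains the proofs, Appendix B the optimal query bound, and Appendix C further related work.

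## 2 Complexity over represented reals

We use the model of Maruyama (2026). Vectors carry the maximum norm. A dyadic number $a2^{-k}$, with $a\in\mathbb Z$ and $k\in\mathbb N$, is coded by $a$ and $k$ in binary. A name $\varphi$ of a real vector is an oracle that, given a coordinate and $1^p$, returns a dyadic within $2^{-p}$ of that coordinate. Write $|\varphi|(k)$ for the greatest length of an answer to a query of length at most $k$. A second-order polynomial is built from constants and a numerical variable by sums, products, and applications of $|\varphi|$.

A finite code $\kappa$ specifies the architecture and dyadic bounds that are promised to hold on all admissible inputs. It is padded so that the architecture has size polynomial in $|\kappa|$.

**Definition 1** (Uniform second-order polynomial time)**.** A family $\{F_\kappa\}$ is uniformly $\mathrm{FP}_2$-computable if there are one oracle machine and one second-order polynomial $P$ with the following property. Given $\kappa$, $1^n$, and a name $\varphi$ of an admissible $x$, the machine outputs $F_\kappa(x)$ to error $2^{-n}$ in time $P(|\varphi|,n+|\kappa|)$. Bounding space in place of time, with queries and answers included, defines $\mathrm{FPSPACE}_2$.

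**Definition 2** (Certified programs)**.** A straight-line program applies scalar- or vector-valued gates $g_1,\dots,g_A$ to inputs and earlier results. Constants count as inputs. A *certificate* consists of the following dyadic data:

- for each $j$, a box $C_j$ containing the exact argument of $g_j$ on every admissible input;
- a Lipschitz constant $L_j$ for $g_j$ on $C_j$;
- a bound $B\ge1$ for the inputs, the box endpoints, and the values of each $g_j$ on $C_j$.

We write $c_\kappa$ for a bound on the code lengths of endpoints and constants.

To *execute the program at precision $p$*, read each input to error $2^{-p}$ and round it to a nearest multiple of $2^{-p}$. At gate $j$, clip the stored argument coordinatewise into $C_j$, evaluate $g_j$ to error $2^{-p}$, and round in the same way. Clipping never increases the distance to a point of the box.

**Lemma 1** (One factor per gate)**.** *Put $K=\prod_{j=1}^A(1+L_j)$. For every integer $p\ge n+1+\log_2K$, execution at precision $p$ has error at most $2^{-n}$ and uses words of length*
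$$w=\max\{p+\lceil\log_2(2+B)\rceil,\ c_\kappa\}+O(1).\tag{1}$$
*Suppose also that the program and certificate can be written down in time polynomial in $|\kappa|$, and that the gates can be evaluated on their boxes in uniform polynomial time. Then $A$, $\log K$, and $\log(2+B)$ are polynomially bounded in $|\kappa|$, and the computed operator is uniformly $\mathrm{FP}_2$-computable.*

Itemized runtimes use the accounting of Maruyama (2026). A comparison, a rounding, or a rounded sum or product costs $M(w)=O(w^2)$. Evaluating a primitive $g$ to error $2^{-p}$ costs $T_g(p;\kappa,w)$. The term $T_{\rm io}$ covers processing $\kappa$, reading and preparing the inputs, and writing the output. Locating operands on a Turing tape adds at most a polynomial factor.

## 3 Dense network model

A network with widths $d_0,\dots,d_L$ has parameters $\theta=(W^\ell,b^\ell)_{\ell=1}^L$, including $s=\sum_{\ell=1}^Ld_\ell d_{\ell-1}$ weights. On a sample $(x,y)$, its forward pass and objective are
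$$a^0=x,\qquad z^\ell=W^\ell a^{\ell-1}+b^\ell,\qquad a^\ell=\sigma_\ell(z^\ell),\qquad J=\mathcal L(a^L,y).\tag{2}$$
Activations act coordinatewise. The label $y$ is either a real vector or an exactly coded discrete value. The reverse pass starts from $\bar a^L=\nabla_u\mathcal L(a^L,y)$, the gradient in the first argument, and computes
$$\delta^\ell=\bar a^\ell\odot\sigma_\ell'(z^\ell),\qquad \bar a^{\ell-1}=(W^\ell)^\top\delta^\ell\quad(\ell>1).\tag{3}$$
It outputs $\delta^\ell(a^{\ell-1})^\top$ and $\delta^\ell$ for each $\ell$. The *backpropagation program* carries out both passes, omitting the value $J$, by binary sums and products and calls to the *primitives* $\sigma_\ell$, $\sigma'_\ell$, and $\nabla_u\mathcal L$.

**Definition 3** (Certified dense networks)**.** A network is certified by $\kappa$ if the following hold.

1. The code $\kappa$ bounds $\|x\|$, each $\|b^\ell\|$, the absolute row and column sums of each $W^\ell$, and $\|y\|$ when $y$ is real.
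2. The maps $\sigma_\ell$ and $\mathcal L(\cdot,y)$ are $C^1$. For each primitive, $\kappa$ gives a dyadic box containing its exact arguments, together with a value bound and a Lipschitz constant on that box.
3. The primitives come from a fixed catalogue and can be evaluated on these boxes in uniform polynomial time.

The code may also supply a certificate for the backpropagation program. If it does not, we use the one constructed in Appendix A.2.

This includes the class $\mathsf{NN}^{C^2}_\kappa$ of Maruyama (2026). In the notation of that paper, the three primitives have value bounds $A_\ell,S_\ell,U$ and Lipschitz constants $S_\ell,T_\ell,V$.

## 4 Backpropagation in second-order polynomial time

Let $A_{\rm bp}$ be the number of gates of the backpropagation program, and let $A_{\rm arith}$ be the number of arithmetic gates. Write $K_{\rm bp}=\prod_j(1+L_j)$, and let $B_{\rm bp}$ be the magnitude bound of its certificate.

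**Theorem 1** (Bit complexity of backpropagation)**.** *For certified dense networks, $\mathrm{BP}(\theta,x,y)=\nabla_\theta J$ is uniformly $\mathrm{FP}_2$-computable. Every integer precision*
$$p\ge n+1+\log_2K_{\rm bp}\tag{4}$$
*gives error at most $2^{-n}$. With $w$ as in (1) for $B=B_{\rm bp}$, the cost, including clipping and rounding, is*
$$O\Big(T_{\rm io}+A_{\rm arith}M(w)+T_{\nabla_u\mathcal L}(p;\kappa,w)+\sum_{\ell=1}^Ld_\ell\big(T_{\sigma_\ell}(p;\kappa,w)+T_{\sigma'_\ell}(p;\kappa,w)\big)\Big).\tag{5}$$
*Moreover, $A_{\rm arith}\le5s+\sum_{\ell=1}^L d_\ell$, and $A_{\rm bp}$, $\log K_{\rm bp}$, and $\log(2+B_{\rm bp})$ are polynomially bounded in $|\kappa|$.*

Theorem 2 of Maruyama (2026) asserts these conclusions at the precision
$$p=n+\Big\lceil\log_2\Big(2\big[1+qH_{\rm dense}+(A_{\rm bp}+1)K_{\rm bp}\big]\Big)\Big\rceil,$$
where $q$ counts the real inputs and $H_{\rm dense}\ge0$ bounds the second partial derivatives of $J$. This choice satisfies (4) whatever the value of $H_{\rm dense}$, so that theorem follows without calculating it.

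**Remark 1** (Input sensitivity)**.** The induction proving Lemma 1 also compares the exact computations on two admissible inputs $v,v'$. It gives $\|\mathrm{BP}(v)-\mathrm{BP}(v')\|\le K_{\rm bp}\|v-v'\|$, even on a nonconvex domain. If a bound $H_{\rm dense}$ is known on a convex domain, the mean value theorem gives the alternative constant $qH_{\rm dense}$. That constant may be smaller, but the algorithm has no use for it.

## 5 Convolution, attention, and optimizer updates

The same lemma covers the other smooth kernels. As in Definitions 4 and 5 of Maruyama (2026), assume that $\kappa$ supplies, or yields in polynomial time, a certificate for the forward and reverse program. Activations and losses are as in Definition 3.

**Corollary 1** (Convolution and soft attention)**.** *Convolutional and soft-attention backpropagation are uniformly $\mathrm{FP}_2$-computable, with the precision and word length of Lemma 1. A convolution with $I$ input positions, $P$ output positions, kernel volume $k$, and channel counts $C_{\rm in},C_{\rm out}$ uses at most*
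$$6PkC_{\rm in}C_{\rm out}+O(PC_{\rm out}+IC_{\rm in}+kC_{\rm in}C_{\rm out})$$
*arithmetic operations. Self-attention with sequence length $\ell$, model dimension $d$, and $h$ heads of dimension $d/h$ uses at most $24\ell d^2+12\ell^2d+O(h\ell^2)$.*

The class $\mathrm{FP}_2$ is closed under composition (Kawamura and Cook, 2012). Hence a fixed number of optimizer updates built from these kernels and $\mathrm{FP}_2$ vector primitives is again in $\mathrm{FP}_2$. This step is unchanged from the original paper.

## 6 Gradient-flow classification

Let $D=[-1,3]\times[-1,1]$ and $D_0=[-\frac12,\frac52]\times[-\frac12,\frac12]$. The class $\mathcal C$ of Maruyama (2026) consists of the potentials $V$ that are $C^2$ near $D$ and meet two conditions. First, on $D$,
$$|V|\le4,\qquad\|\nabla V\|\le2,\qquad\|\nabla^2V\|_{\infty\to\infty}\le2.$$
Second, the solution of $X'=-\nabla V(X)$ with $X(0)=(0,0)$ remains in $D_0$ for $0\le t\le2$. The endpoint operator is $E(V)=X(2)$.

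A name of $V$ returns $2^{-p}$-approximations to $V$ and $\nabla V$ at dyadic points of $D$. It also carries the continuity modulus $p\mapsto p+2$, which is common to the class, and its answers have length-monotone padding.

**Theorem 2** (Gradient-flow endpoints)**.** *On $\mathcal C$, we have $E\in\mathrm{FPSPACE}_2\setminus\mathrm{FP}_2$. If a deterministic algorithm computes $E$ to error $2^{-n}$ with at most $Q$ value and gradient queries, then*
$$Q+1\ \ge\ \frac{2^{n/2}}{16}\ >\ \frac{2^{n/2}}{\sqrt{420}}.$$
*The lower bound already holds for potentials that depend only on the first coordinate.*

This contains Theorem 7 of Maruyama (2026).

Table 1: Ingredients of the original and present proofs.

| Step | Maruyama (2026) | This paper |
|---|---|---|
| Input sensitivity | first- and second-derivative recursions on a convex domain | same induction as roundoff |
| Roundoff amplification | $(A+1)K$ | $K$ |
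| Derived ranges | forward and adjoint recursions | one bound $R^{2L+1}$ |
| Hard flow | coupled planar system with a priori estimates | one separable scalar equation |
| Bumps | unequal widths and a convexity inequality | equal widths |
| Polynomial space | rounded Euler iteration, specialized from a general theorem | Euler iteration that stays on a grid |

## 7 Conclusion

The $\mathrm{FP}_2$ bound for backpropagation follows from the fact that each gate multiplies the error bound by $1+L_j$. The separation for gradient flow follows from the fact that a speed perturbation of mean zero causes a delay. These two observations recover the original theorems, with fewer guard bits in the first and a one-dimensional hard instance in the second.

## References

Walter Baur and Volker Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

Ilan Doron-Arad and Elchanan Mossel. Why ReLU? A bit-model dichotomy for deep network training. *arXiv:2602.19017*, 2026.

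Bolesław Kacewicz. Optimality of Euler-integral information for solving a scalar autonomous ODE. *BIT*, 23, 1983.

Bolesław Kacewicz. Optimal solution of ordinary differential equations. *Journal of Complexity*, 3:451–465, 1987.

Bolesław Kacewicz. Improved bounds on the randomized and quantum complexity of initial-value problems. *Journal of Complexity*, 21, 2005. arXiv:quant-ph/0405018.

Bolesław Kacewicz. Asymptotically tight worst case complexity bounds for initial-value problems with nonadaptive information. *arXiv:1709.09951*, 2018.

Akitoshi Kawamura and Stephen A. Cook. Complexity theory for operators in analysis. *ACM Transactions on Computation Theory*, 4:Article 5, 2012.

Ker-I Ko. On the computational complexity of ordinary differential equations. *Information and Control*, 58:157–194, 1983.

Seppo Linnainmaa. Taylor expansion of the accumulated rounding error. *BIT*, 16:146–160, 1976.

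Yoshihiro Maruyama. Second-order complexity theory for neural networks. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2026.

David E. Rumelhart, Geoffrey E. Hinton, and Ronald J. Williams. Learning representations by back-propagating errors. *Nature*, 323:533–536, 1986.

Joseph F. Traub, Grzegorz W. Wasilkowski, and Henryk Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

Joris van der Hoeven, Grégoire Lecerf, and Arnaud Minondo. Static bounds for straight-line programs. Preprint, 2025.

James H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.

## A Proofs

Sections A.1 and A.2 prove Theorem 1, and Section A.3 proves Corollary 1. Section A.4 proves Theorem 2 and can be read independently.

### A.1 Precision propagation

*Proof of Lemma 1.* Put $\varepsilon=2^{1-p}$ and $K_j=\prod_{i\le j}(1+L_i)$. We claim that after $j$ gates every stored value has error at most $K_j\varepsilon$. This holds for the inputs. Clipping does not increase the error of an argument, and evaluation and rounding together add at most $\varepsilon$. The result of gate $j$ therefore has error at most
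$$L_jK_{j-1}\varepsilon+\varepsilon\ \le\ (1+L_j)K_{j-1}\varepsilon=K_j\varepsilon.$$
This proves the claim, so the output error is at most $K\varepsilon\le2^{-n}$. Every operand is a box endpoint or a multiple of $2^{-p}$ of magnitude at most $B+1$, which gives (1).

If the certificate has $r$ bits, then $K\le2^r$ and $B\le2^r$, since mantissas are written in binary. Under the additional hypotheses, $r$ and the program size are polynomial in $|\kappa|$. Execution at $p=n+1+r$ then consists of polynomially many polynomial-time gate evaluations and polynomially many queries of polynomial length. Each answer has length at most $|\varphi|(\mathrm{poly}(n+|\kappa|))$. The total time is thus bounded by a second-order polynomial. □

### A.2 Dense backpropagation

*Proof of Theorem 1.* **Correctness.** Differentiating (2) gives
$$\langle\bar a^\ell,da^\ell\rangle=\langle\delta^\ell,dz^\ell\rangle=\langle\delta^\ell(a^{\ell-1})^\top,dW^\ell\rangle+\langle\delta^\ell,db^\ell\rangle+\langle(W^\ell)^\top\delta^\ell,da^{\ell-1}\rangle.$$
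Start from $dJ=\langle\bar a^L,da^L\rangle$ and apply this for $\ell=L,\dots,1$, with $da^0=0$. It shows that the program outputs $\nabla_\theta J$.

**Operation count.** The forward affine maps take $2s$ operations, the transposed products at most $2s$, the outer products $s$, and the coordinatewise products $\sum_\ell d_\ell$. There are $d_\ell$ calls to each of $\sigma_\ell$ and $\sigma'_\ell$, and one call to $\nabla_u\mathcal L$. Real labels enter only that call and are clipped when read. All other clipping and rounding of gate arguments and results takes $O(A_{\rm arith})$ operations. Execution at precision $p$ therefore has cost (5).

**Certificate.** If none is supplied, let $R=2^{|\kappa|}$, which exceeds every number in $\kappa$. Inputs and primitive values are bounded by $R$, so forward products and partial sums are bounded by $R^2+R\le R^3$. Each reverse value arises from $\bar a^L$ in at most $2L$ stages. A stage multiplies by $\sigma'_\ell(z^\ell)$, $(W^\ell)^\top$, or $(a^{\ell-1})^\top$, and enlarges the bound by a factor of at most $R$, partial sums included. Hence every exact value is bounded by $\rho=R^{2L+1}$.

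Give each arithmetic gate the box $[-\rho,\rho]^2$ and Lipschitz constant $2\rho$. Keep the supplied data for the primitives, and take $B_{\rm bp}=\rho^2$. This is a certificate, and it can be written down in polynomial time.

Lemma 1 now gives the remaining assertions. □

### A.3 Convolution and attention

*Proof of Corollary 1.* An accumulation $c\leftarrow c+ab$ takes two operations. By the chain rule, its reverse is $\bar a\leftarrow\bar a+\bar cb$ and $\bar b\leftarrow\bar b+\bar ca$, which takes four. A convolution has at most $PkC_{\rm in}C_{\rm out}$ accumulations. Biases, activation derivatives, and initialization of the adjoints contribute the stated lower-order terms.

Attention has $4\ell d^2$ accumulations in its four projections and $2\ell^2d$ in its score and value products. Scaling the scores by the polynomial-time constant $\sqrt{h/d}$ takes $h\ell^2$ operations. For each of the $h\ell$ score rows $t$, softmax and its reverse are
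$$\pi_i=\frac{e^{t_i-\max t}}{\sum_je^{t_j-\max t}},\qquad\bar t_i=\pi_i\Big(\bar\pi_i-\sum_j\pi_j\bar\pi_j\Big),$$
where the indices range over the nonempty set of unmasked positions. This takes $O(\ell)$ gates per row. The only new nonarithmetic gates are the maximum, the exponential on $(-\infty,0]$, and the reciprocal on $[1,\infty)$. All three can be evaluated in polynomial time. Lemma 1 therefore applies to both programs. □

### A.4 Gradient-flow endpoints

*Proof of Theorem 2.* **Lower bound.** Name each potential by rounding its exact values and gradients down to the requested precision. Pad these names to one linear length function, which is possible because the values are uniformly bounded. Two such names give the same answers at any point where the potentials and their gradients agree.

Run the algorithm on $V_0(u,z)=-u$, whose endpoint is $(2,0)$. Put $m=Q+1$ and cut $[0,2]$ into $2m$ open cells of length $1/m$. Choose $m$ cells that contain no first coordinate of a query. Their union $U$ has length $1$. Define
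$$g(u)=\frac{\cos\pi mu-\cos3\pi mu}{8m}\quad(u\in U),\qquad g(u)=0\quad(u\notin U).$$
The numerator and its derivative vanish at all multiples of $1/m$, so $g$ is $C^1$. On each cell the numerator has mean $0$ and mean square $1$. Hence
$$|g|\le\frac1{4m},\qquad|g'|\le\frac\pi2,\qquad\int_0^2g^2=\frac1{64m^2},\tag{6}$$
and $G(u)=\int_0^ug$ vanishes outside $U$ and satisfies $|G|\le1/4$.

Let $V_1(u,z)=-u-G(u)$. Its flow has $z=0$ and $u'=1+g(u)\in[\frac34,\frac54]$. Together with (6), this shows that $V_1\in\mathcal C$. The value and gradient of $V_1$ agree with those of $V_0$ at every query, so the algorithm gives the same output on both.

The flow of $V_1$ reaches $u=2$ at time
$$\tau=\int_0^2\frac{du}{1+g}=\int_0^2\Big(1-g+\frac{g^2}{1+g}\Big)du\ \ge\ 2+\frac45\cdot\frac1{64m^2}.$$
At time $2$ it is therefore short of $u=2$ by at least $\frac34(\tau-2)>1/(128m^2)$. One output is within $2^{-n}$ of both endpoints, so $2^{1-n}\ge1/(128m^2)$. This is $m\ge2^{n/2}/16$.

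On names with a fixed linear length function, a second-order polynomial is an ordinary polynomial in $n$. Hence $E\notin\mathrm{FP}_2$.

**Upper bound.** We use Euler's method, as in Ko (1983) and Maruyama (2026). Put $h=2^{-n-15}$ and $x_0=0$. With one query, obtain $v_k\in h\mathbb Z^2$ within $h$ of $\nabla V(x_k)$. Let $x_{k+1}$ be $x_k-hv_k$ clipped into $D$.

The gradient is bounded by $2$ and is $2$-Lipschitz, so an exact Euler step from $X(kh)$ misses $X((k+1)h)$ by at most $2h^2$. Thus $e_k=\|x_k-X(kh)\|$ satisfies
$$e_{k+1}\le(1+2h)e_k+3h^2.$$
Induction gives $e_k\le(1+5h)^kh$. At $k=2/h$ this is at most $e^{10}h<2^{-n}$.

Every $x_k$ lies in $D\cap h^2\mathbb Z^2$, so the state and step counter occupy $O(n)$ bits. Only one oracle answer, of length at most $|\varphi|(O(n))$, is held at a time. Hence $E\in\mathrm{FPSPACE}_2$. □

## B Additional results

### B.1 The optimal query count

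The following refinement is not needed for Theorems 1 and 2. It uses the second coordinate to show that the Euler algorithm above is optimal up to a constant factor.

**Proposition 1** (Optimal query count in the plane)**.** *The least worst-case number $Q$ of value and gradient queries with which a deterministic algorithm computes $E$ on $\mathcal C$ to error $2^{-n}$ satisfies*
$$2^{n-8}-1\le Q\le2^{n+16}.$$

*Proof.* The algorithm of Section A.4 makes $2^{n+16}$ queries. For the lower bound, take $m$, $U$, and $G$ from that section and put $H=|G|$. Then
$$H(u)=\frac{|\sin\pi mu|^3}{6\pi m^2}\quad(u\in U),\qquad H(u)=0\quad(u\notin U).$$
This function is $C^2$, with $|H'|\le1/(4m)$ and $|H''|\le\pi/2$. The potential
$$V_2(u,z)=-u-H(u)\sin mz$$
has the same value and gradient as $V_0$ at every query. On $D$ it satisfies $|V_2|\le4$ and $\|\nabla V_2\|\le5/4$, and its absolute Hessian row sums are at most $\pi/2+1/4<2$. Its flow obeys
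$$u'=1+H'(u)\sin mz\in[\tfrac34,\tfrac54],\qquad z'=mH(u)\cos mz.$$
For $t\le2$ we get $|mz|\le1/(3\pi)$, and hence $\cos mz\ge9/10$. The trajectory stays in $D_0$, so $V_2\in\mathcal C$. Also $u(2)\ge3/2$.

The set $U\cap[0,\frac32]$ has length at least $1/2$ and, up to endpoints, is a union of half-cells. On each half-cell, $|\sin\pi mu|^3$ has mean $4/(3\pi)$. Therefore
$$z(2)\ \ge\ \frac9{10}\cdot\frac45\,m\int_0^{3/2}H\ \ge\ \frac{2}{25\pi^2m}\ >\ \frac1{128m}.$$
The endpoint of $V_0$ has second coordinate $0$, so $2^{1-n}\ge1/(128m)$. Thus $Q+1=m\ge2^{n-8}$. □

## C Additional related work

Error bounds that are propagated through a straight-line program before it is run have a long history; van der Hoeven et al. (2025) give a recent treatment. Lemma 1 belongs to this tradition and sharpens Lemma 4 of Maruyama (2026), from which we take the certificates and the clipping rule. Doron-Arad and Mossel (2026) study backpropagation on rational inputs. They obtain polynomial time for piecewise-linear activations and for fixed finite-precision implementations, and hardness of extracting a specified gradient bit for nonlinear polynomial activations. Those results do not concern approximation of the real gradient to a precision given in unary.

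For general $C^1$ vector fields, Kacewicz (1987) showed that approximating a trajectory to error $\varepsilon$ takes $\Theta(\varepsilon^{-1})$ adaptive point evaluations, or $\Theta(\varepsilon^{-1/2})$ adaptive linear functionals. Kacewicz (1983) studied integral information for scalar autonomous equations. In one dimension, differences of potential values are integrals of the field, so the exponent in Theorem 2 is the one this theory suggests. Proposition 1 shows that in the plane, gradient structure and access to the potential do not improve on the order $\varepsilon^{-1}$, even when only the endpoint is required.
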